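# Efficient Cumulative Incidence Estimation in Biobank Studies with Unknown Age–Period–Cohort Trends in Incidence and Survival

Claude

*Autonomous unpublished manuscript*

## Abstract

A biobank recruits over a short calendar period, so age at recruitment is in effect date of birth. The usual assumption that recruitment age is independent of the disease history therefore excludes secular trends in incidence and survival. When such trends exist, prevalent cases cannot be reweighted in the usual way, because the mortality they faced before recruitment is never observed.

We study an illness-death model in which each of the three hazards is a product of unknown age, period and cohort effects, and mortality after diagnosis also depends on onset age. The recruitment and closing dates are common to all participants. We show that the biobank alone identifies all three hazards before recruitment, provided the age profiles of the death rates satisfy a linear independence condition. The result covers ages above a landmark just beyond the minimum recruitment age, and any look-back period shorter than the remaining range of recruitment ages. Neither the product form nor the independence condition can simply be omitted.

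Under positivity and known smoothness bounds, we then estimate the cumulative incidence function of a group of birth cohorts covered by the look-back period, conditional on survival to the landmark age. The estimator is root-$n$ consistent, semiparametrically efficient and weakly convergent as a process. It comes with a simultaneous confidence band of asymptotically exact coverage.

**Keywords:** age–period–cohort model, dependent left truncation, illness-death model, prevalent cases, semiparametric efficiency, Volterra equation

## 1. Introduction

### 1.1 Setup and Related Works

Our subject is the estimation of disease risk from a biobank when that risk, and survival after diagnosis, have changed over calendar time. We use the illness-death model on the age scale. Let $T_1$ be the age at diagnosis, with $T_1=\infty$ for a person who dies undiagnosed. Let $T_2$ be the age at death and $R\in[R_L,R_U]$ the age at recruitment. The target is the cumulative incidence function (CIF)

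$$G_1(t)=\Pr(T_1\le t\mid T_2>a_0,\ R\in\mathcal C),$$

where $a_0$ is a landmark age and the interval $\mathcal C$ specifies a group of birth cohorts.

Participants diagnosed before recruitment are called prevalent cases. The left-truncation adjusted estimator of Aalen and Johansen (1978) discards them. Chang and Tzeng (2006), Vakulenko-Lagun et al. (2017) and Gorfine et al. (2025) bring them in by inverse probability weighting. Zucker and Gorfine (2026), hereafter ZG, give a weight to every observed case and prove pointwise asymptotic normality. These methods take $R$ to be independent, or quasi-independent, of $(T_1,T_2)$. The related recent work of Lu et al. (2026) likewise assumes that there is no cohort effect.

In a biobank this is a strong assumption. Since $R$ determines the date of birth, independence says that cohorts born three decades apart had the same incidence and the same survival. Yet for breast cancer, the main example of ZG, ten-year survival in England and Wales roughly doubled between the early 1970s and 2010 (Quaresma et al., 2015). Methods for covariate-dependent truncation (Wang et al., 2024; Morenz et al., 2024) do not resolve the difficulty. Conditioning on date of birth fixes $R$, and their overlap conditions then fail.

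Calendar time has long been studied in this context (Keiding, 1991). Keiding et al. (1989) and Ogata et al. (2000) reconstruct past incidence from the onset ages of surviving patients, using historical patient mortality from another source. Carone et al. (2012) allow arbitrary trends in incidence. They discuss adjustments for trends in survival, but derive their efficient estimator in the absence of such trends. Wang et al. (1993) let the hazard depend on the date of onset, an effect that remains visible during follow-up. Hansen et al. (2017) treat trends when subjects are followed from the time origin.

The remaining difficulty is a change in mortality that acted only before recruitment. No death from that period is in the data. A shortage of cases diagnosed twenty years ago may mean that few people were diagnosed, or that few survived. We show that the age–period–cohort model (Holford, 1983) allows these two explanations to be separated. We know of no earlier result that recovers unknown pre-recruitment period effects on both incidence and mortality from a single biobank.

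### 1.2 Contributions

The results concern hazards of age–period–cohort product form, with common recruitment and closing dates.

1. Under positivity, mild regularity and a rank condition on the death rates, we identify incidence, mortality without disease and mortality after diagnosis during a period before recruitment. No covariates or external data are used, and the period effects need only be measurable (Theorem 1).
2. We show that the CIF is not identified if the product form for mortality after diagnosis is dropped. It can also fail to be identified if the rank condition is dropped (Theorem 2).
3. Under additional smoothness assumptions, we construct a root-$n$ consistent, efficient CIF estimator and prove a functional central limit theorem (Theorem 3). We also prove the validity of a simultaneous confidence band (Theorem 4).

## 2. CIF Identification and Estimation

### 2.1 Preliminaries

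Recruitment takes place at date $0$ and follow-up closes at date $w$. We call $r$, the age at date $0$, the cohort. Cohort $r$ reaches age $x$ at date $p=x-r$. Let $t_0\le R_L$ be the lowest possible onset age. Fix a landmark age $a_0$, a top age $\tau$ and a look-back length $D$ such that

$$R_L<a_0<\min(R_U,R_L+w),\qquad \max(R_U,R_L+w)<\tau<R_U+w,\qquad 0<D<R_U-a_0. \tag{1}$$

The landmark can be arbitrarily close to $R_L$, where the risk set vanishes. Put

$$s(r)=\max(a_0,r-D),\qquad e(r)=\max(a_0,r),\qquad u(r)=\min(\tau,r+w).$$

For cohort $r$, the model starts at age $s(r)$, follow-up starts at age $e(r)$, and both end at age $u(r)$.

The sample consists of $n$ independent draws of $(T_1,T_2,R)$ conditional on $T_2>e(R)$. The observation $X$ consists of $R$ and those of $T_1,T_2$ that do not exceed $u(R)$.

Let $\lambda_1$ be the hazard of diagnosis, $\lambda_2$ the hazard of death without disease, and $\lambda_3$ the hazard of death after diagnosis at age $a\in[t_0,x]$. For $s(r)\le x\le u(r)$ we assume

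$$\begin{aligned}
\lambda_j(x,r)&=\alpha_j(x)\,\beta_j(x-r)\,\kappa_j(r),\qquad j=1,2,\\
\lambda_3(a,x,r)&=\alpha_3(a,x)\,\beta_3(x-r)\,\kappa_3(r).
\end{aligned}\tag{2}$$

All nine effects are unknown, and we denote them collectively by $\theta$. The period effects $\beta_j$ are defined on $[-D,w]$. Since $\alpha_3$ has two arguments, no Markov or semi-Markov assumption is made.

No structure is imposed before age $s(r)$. Let $A=T_1$ if $T_1\le s(R)$, let $A=*$ otherwise, and put $Z=(A,R)$. The range of $Z$ consists of the polygon $\{t_0\le a\le s(r)\}$ and the segment $\{*\}\times[R_L,R_U]$. Let $\nu$ be Lebesgue measure on each piece, and let $q$ be the unknown $\nu$-density of $Z$ in the sample. Our basic assumption is the following.

**A1.** The nine effects and $q$ are bounded and bounded away from zero. The $\alpha_j$ are continuously differentiable, the $\kappa_j$ are continuous, and the $\beta_j$ are measurable.

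We take $\mathcal C=[r_1,r_2]$ with $R_L\le r_1<r_2\le a_0+D$, and consider $G_1$ on $[t_0,t^*]$, where $t^*=u(r_1)$. For example, take recruitment ages 40–69 and $w=12$, with $a_0=42$, $\tau=79$, $D=20$ and $\mathcal C=[55,62]$. The CIF is then covered up to age 67, including onsets before age 40.

For $s(r)\le a\le r$ define

$$\psi(a,r)=\lambda_1(a,r)\exp\left[\int_a^r\{\lambda_1(x,r)+\lambda_2(x,r)-\lambda_3(a,x,r)\}\,dx\right]. \tag{3}$$

Among members of cohort $r$ alive at recruitment, $\psi(a,r)$ is the density of onset at age $a$ divided by the probability of being healthy (compare Keiding, 1991). It is therefore determined by the law of $X$. Put $\Psi(r)=\int_{s(r)}^{e(r)}\psi(a,r)\,da$, which is zero for $r\le a_0$.

For $r\in\mathcal C$, the probability $\pi(z)$ of surviving from $a_0$ to $e(r)$ given $Z=z$ is

$$\pi(a,r)=\exp\Big\{-\int_{a_0}^{e(r)}\lambda_3\,dx\Big\},\qquad \pi(*,r)=\{1+\Psi(r)\}\exp\Big\{-\int_{a_0}^{e(r)}(\lambda_1+\lambda_2)\,dx\Big\}.$$

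The probability $F_t(z)=\Pr(T_1\le t\mid Z=z,T_2>a_0)$ is

$$F_t(a,r)=I(a\le t),\qquad F_t(*,r)=\int_{a_0}^{\max(t,a_0)}\lambda_1(x,r)\exp\Big\{-\int_{a_0}^x(\lambda_1+\lambda_2)\Big\}\,dx .$$

We also set $F_\infty=1$. Bayes' formula gives

$$G_1(t)=\frac{H(t)}{H(\infty)},\qquad H(t)=\int m_t\,q\,d\nu,\qquad m_t(z)=\frac{I(r\in\mathcal C)F_t(z)}{\pi(z)}. \tag{4}$$

### 2.2 The Estimator of Zucker and Gorfine

ZG weight a case with onset age $a$ by an estimate of $1/B(a)$, where

$$B(a)=E\big[S_{T_2}(R)^{-1}S_{T_2|T_1}(R\mid a)\,S_W\{(a-R)_+\}\big].$$

Here $S$ denotes a survival function and $W$ is the length of follow-up. The factor $S_{T_2|T_1}(r\mid a)$ is the chance that the case survived until recruitment. It is estimated from deaths that occur at the same ages in younger cohorts, after recruitment.

Formula (4) uses the same weighting principle. However, $m_t$ depends on the three period effects on $[-D,0)$, and these do not enter any hazard that operates during follow-up.

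### 2.3 Identification of the Pre-Recruitment Hazards

Consider survivors who were diagnosed on the same date but at different ages. Higher incidence on that date multiplies their numbers by a common factor. Higher mortality soon after that date removes more of them at the ages where the death rate is high. The following condition ensures that the age patterns can be told apart.

**Condition R.** For each $p\in[-D,0]$, the three functions

$$a\mapsto 1,\qquad a\mapsto\alpha_2(a)\kappa_2(a-p),\qquad a\mapsto\alpha_3(a,a)\kappa_3(a-p)$$

are linearly independent on $J_p=[a_0,R_U+p]$.

The last two functions are the age profiles of mortality among the healthy and among the newly diagnosed. The condition holds, for example, if there are no cohort effects and these profiles are Gompertz curves with different nonzero slopes. It involves only age and cohort effects, so the follow-up hazards determine whether it holds.

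**Theorem 1.** *Suppose that two populations satisfy (2) and A1 and give the same law of $X$, and that one of them satisfies Condition R. Then their hazards $\lambda_1,\lambda_2,\lambda_3$ agree almost everywhere on $s(r)\le x\le u(r)$, and they have the same $G_1$ on $[t_0,t^*]$.*

*The same is true if $\kappa_3(r)$ is replaced, in (2) and in Condition R, by a positive continuous function $\kappa_3(a,r)$.*

The second statement allows survival to depend on the date of diagnosis $a-r$ as well as on the current date. The next theorem shows that some structure is needed.

**Theorem 2.** *Take any population satisfying (2) and A1, and suppose that $r_2>a_0$. There is a second population with the same law of $X$, the same $\lambda_2$, and a $\lambda_1$ of the form (2), but with a different $G_1$.*

*If $\lambda_1$ and $\lambda_3$ in the first population depend on the date only, then the second population can also be chosen to satisfy (2) and A1.*

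The first part applies in particular to populations with no trends. Thus even perfect agreement between incident and prevalent cases does not establish that an estimator which ignores trends is consistent.

### 2.4 The Proposed Estimator

Equation (3) involves the past death rates only through integrals, so the data control the primitives of $\beta_2$ and $\beta_3$ much better than the functions themselves. Root-$n$ estimation is possible because (4) also needs only these primitives.

Constants and exponential trends can be moved between the three factors in (2) without changing the hazard. We remove this ambiguity by requiring

$$\int_0^w(\beta_j-1)\,dp=0,\qquad \int_{R_L}^{R_U}(\kappa_j-1)\,dr=\int_{R_L}^{R_U}r(\kappa_j-1)\,dr=0. \tag{5}$$

Let $\Theta_M$ be the set of $\theta$ satisfying (5) whose components take values in $[1/M,M]$ and have first derivatives that are bounded by $M$ and $M$-Lipschitz. We add two assumptions.

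**A2.** The true value $\theta_0$ lies in $\Theta_{M_0}$ for some $M_0<M$, where $M$ is known. We write $\Theta=\Theta_M$.

**A3.** The density $q$ is Lipschitz on each of its two pieces.

Let $N_j$ and $Y_j$ be the counting and at-risk processes for transition $j$ on $(e(R),u(R)]$. The likelihood of $X$ given $Z$ is

$$f_\theta(X)=\left\{\frac{\psi(T_1,R)^{I(s(R)<T_1\le R)}}{1+\Psi(R)}\right\}^{I(A=*)}\prod_{j=1}^3\exp\Big(\int\log\lambda_j\,dN_j-\int Y_j\lambda_j\,dx\Big). \tag{6}$$

Related conditional likelihoods are used by Saarela et al. (2009) and Vakulenko-Lagun and Mandel (2016). The sample space has four pieces, according to which of $T_1,T_2$ are observed. With $\mu$ denoting Lebesgue measure on each piece, $X$ has $\mu$-density $qf_\theta$.

Consider directions $h=(h_{\alpha_j},h_{\beta_j},h_{\kappa_j})_{j=1}^3$ that have Lipschitz first derivatives and preserve (5). Define $\|h\|^2$ as the sum of the squared $L_2$ norms of the nine components, with one change: on $[-D,0]$, the components $h_{\beta_2}$ and $h_{\beta_3}$ are replaced by their primitives $\int_p^0h_{\beta_j}$. Let $\mathbb H$ be the Hilbert space completion.

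Write $S_\theta h$ and $\dot m_{t,\theta}h$ for the derivatives of $\log f_\theta$ and $m_{t,\theta}$ in direction $h$. By Proposition 4 of the Supplementary Material, they extend to bounded linear maps from $\mathbb H$ into $L_2$. Define

$$\mathcal I_{\theta,q}(g,h)=\int (S_\theta g)(S_\theta h)f_\theta\,q\,d\mu,\qquad L_{t,\theta,q}(h)=\int(\dot m_{t,\theta}h)\,q\,d\nu .$$

For $t\in[t_0,t^*]\cup\{\infty\}$, define $v_t\in\mathbb H$ and $\phi_t$ by

$$\mathcal I_{\theta,q}(v_t,h)=L_{t,\theta,q}(h)\ \text{ for all }h\in\mathbb H,\qquad \phi_t=m_{t,\theta}+S_\theta v_t. \tag{7}$$

If $\mathcal I_{\theta,q}$ is not boundedly invertible, put $v_t=0$. Below, $\phi_t$ without a hat refers to the true $(\theta_0,q)$.

The estimator is a one-step estimator with sample splitting (Schick, 1986; Klaassen, 1987). It is computed in three steps.

*Step 1.* Split the sample into two halves. From one half, compute a maximizer $\hat\theta$ over $\Theta$ of the likelihood (6), and a histogram estimate $\hat q$. For the histogram, fix a triangulation of the polygon, cut each triangle into $\lceil n^{1/4}\rceil^2$ equal similar triangles, and cut the segment into $\lceil n^{1/4}\rceil$ equal parts. Let $\hat\phi_t$ be (7) evaluated at $(\hat\theta,\hat q)$.

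*Step 2.* For $l\ge0$, divide $[t_0,t^*]$ into $2^l$ equal intervals. For the $k$th interval $[t',t'']$, let $\chi_{lk}$ be the tent function of height one on it, and put

$$\hat d_{lk}=\hat\phi_{(t'+t'')/2}-\tfrac12(\hat\phi_{t'}+\hat\phi_{t''}).$$

Let $\tilde d_{lk}$ be $\hat d_{lk}$ clipped at $\pm(n2^{-l})^{1/2}$, and set

$$\tilde\phi_t=\frac{t-t_0}{t^*-t_0}\,\hat\phi_{t^*}+\sum_{l:\,2^l\le n}\ \sum_k\tilde d_{lk}\,\chi_{lk}(t),\qquad \tilde\phi_\infty=\hat\phi_\infty. \tag{8}$$

Without clipping, (8) is linear interpolation of $\hat\phi_t$ on a fine grid, because $\hat\phi_{t_0}=0$. The clipping adapts the truncation used in chaining arguments (Ossiander, 1987). It yields convergence of the whole curve from second moments alone.

*Step 3.* For each $i$ in the other half, put $\tilde\phi_{ti}=\tilde\phi_t(X_i)$. Repeat with the halves exchanged, and define

$$\widehat H(t)=\frac1n\sum_{i=1}^n\tilde\phi_{ti},\qquad \widehat G_1(t)=\widehat H(t)/\widehat H(\infty).$$

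**Theorem 3.** *Assume (2), A1–A3 and Condition R, and put*

$$U_i(t)=\{\phi_t(X_i)-G_1(t)\phi_\infty(X_i)\}/H(\infty).$$

*(a) For each $t\in[t_0,t^*]$,*

$$\widehat G_1(t)-G_1(t)=\frac1n\sum_{i=1}^nU_i(t)+o_P(n^{-1/2}).$$

*Moreover, $U_i(t)$ is the efficient influence function in the model defined by these assumptions. Hence $\widehat G_1(t)$ is regular and attains the semiparametric efficiency bound.*

*(b) The process $\sqrt n(\widehat G_1-G_1)$ converges weakly in $C[t_0,t^*]$ to a mean-zero Gaussian process with covariance $E\{U_1(t)U_1(t')\}$.*

If $\lambda_2$ is known, it may be any positive continuous function of age and cohort. We then delete its effects from $\theta$ and the middle function from Condition R. Theorems 1 and 3, and Theorem 4 below, hold with the same proofs. In this case Condition R asks only that, at each date, the death rate of the newly diagnosed is not constant in age.

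## 3. Pointwise Intervals and a Simultaneous Band for the CIF

Put

$$\widehat U_i(t)=\frac{\tilde\phi_{ti}-\widehat G_1(t)\tilde\phi_{\infty i}}{\widehat H(\infty)},\qquad \hat\sigma^2(t)=\frac1n\sum_{i=1}^n\widehat U_i(t)^2.$$

Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data. For $\gamma\in(0,1)$, let $\hat c$ be the $(1-\gamma)$ quantile of $\sup_t|n^{-1/2}\sum_i\xi_i\widehat U_i(t)|$ given the data. This is the multiplier method of Lin et al. (1994), and it requires no refitting.

**Theorem 4.** *Under the assumptions of Theorem 3,*

$$\Pr\{|\widehat G_1(t)-G_1(t)|\le \hat c/\sqrt n\ \text{ for all }t\in[t_0,t^*]\}\to1-\gamma .$$

*For each $t\in(t_0,t^*]$, the interval $\widehat G_1(t)\pm\Phi^{-1}(1-\gamma/2)\,\hat\sigma(t)/\sqrt n$ also has limiting coverage $1-\gamma$, where $\Phi$ is the standard normal distribution function.*

## 4. Concluding Remarks

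In the absence of trends, prevalent cases add precision and extend the CIF to young ages. Under (2) and Condition R, their onset ages also determine the incidence and mortality of a period in which no death was observed. The CIF that a group of birth cohorts actually experienced can then be estimated at the parametric rate.

The results have limits. They use the product form for dates before recruitment, and Theorem 2 shows that the data cannot fully verify it. The look-back period must be shorter than $R_U-a_0$, which excludes the oldest cohorts from the target. The theory is asymptotic, and we have not examined finite-sample performance. The variance may be large when the functions in Condition R are nearly dependent.

When recruitment is spread over several years, date $0$ can be taken as the end of recruitment, keeping those who are then alive. This requires the recruitment date to be independent of the life history given the date of birth. The assumptions and the efficiency statement then refer to the reduced data.

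---

# Supplementary Material

## S1. Proofs of Theorems 1 and 2

### Preliminaries

The letters $c,C$ denote positive constants, and $\|\cdot\|_2$ is the $L_2$ norm for Lebesgue measure on the relevant domain. Define

$$\Omega=\{(x,r):e(r)\le x\le u(r)\},\qquad \mathcal R=\{(a,r):s(r)\le a\le r\},$$

with $r\in[R_L,R_U]$ in both, and put $\Omega_3=\{(a,x,r):(x,r)\in\Omega,\ t_0\le a\le x\}$.

The set $\Omega$ is the convex hexagon given by $R_L\le r\le R_U$, $a_0\le x\le\tau$ and $0\le x-r\le w$. By (1), all six sides have positive length. By convexity, the sections of $\Omega$ at fixed $x$, at fixed $r$ and at fixed $x-r$ have lengths bounded away from zero.

Under A1, the density of healthy subjects at risk is bounded away from zero on $\Omega$. The same holds on $\Omega_3$ for diseased subjects with onset age $a$. Each hazard is the ratio of an event density to an at-risk density. Thus the law of $X$ determines $\lambda_1,\lambda_2$ on $\Omega$, $\lambda_3$ on $\Omega_3$, $\psi$ on $\mathcal R$, and $q$, almost everywhere.

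We write $K_j(a,x,r)=\alpha_j\kappa_j$, where the argument $a$ is idle for $j=1,2$.

### Supporting Propositions

The first proposition is a continuous version of the usual age–period–cohort ambiguity. Part (b) uses a standard compactness argument for sum spaces (Bickel et al., 1993, Appendix A.4).

**Proposition 1.** *For $(f,g,k)\in L_2[a_0,\tau]\times L_2[0,w]\times L_2[R_L,R_U]$, put $\rho(x,r)=f(x)+g(x-r)+k(r)$ on $\Omega$.*

*(a) If $\rho=0$, then $f$, $g$ and $k$ are affine.*

*(b) On any closed subspace on which $(f,g,k)\mapsto\rho$ is injective, $\|f\|_2+\|g\|_2+\|k\|_2\le C\|\rho\|_2$.*

*Proof.* (a) Applying $\partial_x\partial_r$ in the sense of distributions gives $g''=0$. Applying $\partial_x$ and $\partial_r$ separately then shows that $f'$ and $k'$ are constant.

(b) Otherwise the subspace contains triples of norm one with $\|\rho\|_2\to0$. Pass to a weakly convergent subsequence. Its limit is zero by injectivity.

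Expand $\|\rho\|_2^2$ into three squares and three cross terms. Any two of $x$, $x-r$, $r$ serve as coordinates on $\Omega$ with unit Jacobian. Each cross term is therefore the bilinear form of an integral operator with bounded kernel. Such an operator is compact, so the cross terms tend to zero. The sum of the squares is bounded away from zero, by the bound on the section lengths. This is a contradiction. ∎

**Proposition 2.** *Assume A1 and Condition R, and let $\bar\beta$ be bounded and measurable. For $y_1,b_2,b_3\in L_2[-D,0]$, define on $\mathcal R$*

$$\zeta(a,r)=y_1(a-r)+\int_a^r\{K_1\bar\beta y_1+K_2b_2-K_3b_3\}\,dx, \tag{S.1}$$

*where $K_j$ is evaluated at $(a,x,r)$ and $\bar\beta,y_1,b_j$ at $x-r$. Put $y_j(p)=\int_p^0b_j$ for $j=2,3$. Then $\sum_{j=1}^3\|y_j\|_2\le C\|\zeta\|_2$.*

*Proof.* For $j=2,3$ and $\max\{a,s(r)\}\le x_0\le r$, integration by parts gives

$$\int_{x_0}^rK_j\,b_j(x-r)\,dx=K_j(a,x_0,r)\,y_j(x_0-r)+\int_{x_0}^r(\partial_xK_j)\,y_j(x-r)\,dx. \tag{S.2}$$

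In the coordinates $(a,p)$ with $p=a-r$, the set $\mathcal R$ becomes $\{-D\le p\le0,\ a\in J_p\}$. Take $x_0=a$ and write $y=(y_1,y_2,y_3)^\top$. Then

$$|\zeta(a,a-p)-V(a,p)^\top y(p)|\le C\int_p^0|y|,$$

where $V(a,p)=(1,\ K_2(a,a,a-p),\ -K_3(a,a,a-p))^\top$.

The matrix $\int_{J_p}VV^\top da$ is continuous in $p$, and it is positive definite by Condition R. Its smallest eigenvalue is therefore bounded away from zero on $[-D,0]$. Hence

$$|y(p)|^2\le C\int_{J_p}\zeta(a,a-p)^2\,da+C\int_p^0|y|^2 .$$

Thus $Q(p)=\int_p^0|y|^2$ satisfies $Q(p)\le C\|\zeta\|_2^2+C\int_p^0Q$. Gronwall's inequality gives $Q(-D)\le C\|\zeta\|_2^2$. The argument is unchanged when $\kappa_3$ depends on $(a,r)$. ∎

### Main Proof of Theorem 1

We treat the general case $\kappa_3(a,r)$. Mark the second population with a tilde, and let the first satisfy Condition R. The hazards agree during follow-up, so

$$\log(\tilde\alpha_j/\alpha_j)+\log(\tilde\beta_j/\beta_j)+\log(\tilde\kappa_j/\kappa_j)=0$$

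almost everywhere on $\Omega$, or on $\Omega_3$ for $j=3$. Apply Proposition 1(a), holding $a<a_0$ fixed outside a null set when $j=3$. It gives $\tilde\beta_j(p)=e^{c_0+c_1p}\beta_j(p)$ on $[0,w]$ for some real $c_0,c_1$.

Divide $\tilde\beta_j$ by $e^{c_0+c_1p}$ on all of $[-D,w]$, multiply $\tilde\alpha_j$ by $e^{c_0+c_1x}$, and multiply $\tilde\kappa_j$ by $e^{-c_1r}$. This leaves $\tilde\lambda_j$ unchanged and makes $\tilde\beta_j=\beta_j$ on $[0,w]$.

Now a function of $x$ and a function of $r$ sum to zero on the convex set $\Omega$. For $j=3$ the same holds, for each $a<\tau$, on $\Omega\cap\{x\ge a\}$. Both functions must be constant on the corresponding projections. Hence $\tilde K_j=K_j$ throughout $s(r)\le x\le u(r)$.

By (3), $\log(\tilde\psi/\psi)$ now has the form (S.1), with

$$y_1=\log(\tilde\beta_1/\beta_1),\qquad b_j=\tilde\beta_j-\beta_j,\qquad \bar\beta=(\tilde\beta_1-\beta_1)/y_1 .$$

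We set $\bar\beta=\beta_1$ where $y_1=0$. The function $\bar\beta$ lies between $\beta_1$ and $\tilde\beta_1$, so it is bounded. Since $\tilde\psi=\psi$, Proposition 2 gives $y_1=y_2=y_3=0$. Thus $\tilde\beta_j=\beta_j$ almost everywhere on $[-D,0]$, and the hazards agree. Since also $\tilde q=q$, formula (4) gives the same $G_1$. ∎

### Main Proof of Theorem 2

Take $0<\delta<r_2-\max(r_1,a_0)$. Let $\eta\ge0$ be smooth, not identically zero, and supported in $(a_0-r_2,\ a_0-r_2+\delta)$. With $\eta$ evaluated at $x-r$, put

$$\tilde\lambda_1=e^{\eta}\lambda_1,\qquad\tilde\lambda_2=\lambda_2,\qquad\tilde\lambda_3=\lambda_3+(e^\eta-1)\lambda_1-\eta' .$$

Scale $\eta$ down so that $\eta\le1$ and $\tilde\lambda_3$ is bounded away from zero.

The follow-up hazards are unchanged. The exponent in (3) changes by $\int_a^r\eta'(x-r)\,dx=-\eta(a-r)$, which cancels the factor $e^{\eta(a-r)}$ in $\tilde\lambda_1$. Thus $\psi$ is unchanged.

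Any hazards can be combined with any $q$. To do so, let nobody die before age $s(r)$, and give $Z$ a population density proportional to $q$ divided by the probability of surviving from $s(r)$ to $e(r)$. We can therefore keep $q$ fixed, and by (6) the law of $X$ is unchanged. If $\lambda_1$ and $\lambda_3$ depend on the date only, so do $\tilde\lambda_1$ and $\tilde\lambda_3$, and then (2) and A1 hold.

It remains to compare the CIFs. Put $\Gamma(r)=\int_{a_0}^{e(r)}(e^\eta-1)\lambda_1\,dx$. For $r\in\mathcal C$,

$$\frac1{\tilde\pi(*,r)}=\frac{e^{\Gamma(r)}}{\pi(*,r)},\qquad\frac1{\tilde\pi(a,r)}=\frac{e^{\Gamma(r)+\eta(a_0-r)}}{\pi(a,r)}.$$

Here $0\le\Gamma\le C\int\eta$, and $\Gamma(r)=0$ for $r\le r_2-\delta$. Hence $H(a_0)$ increases by at least $c\int\eta$, while $H(\infty)-H(a_0)$ increases by at most $C\delta\int\eta$. For small $\delta$, the value $G_1(a_0)$ strictly increases. ∎

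## S2. Proofs of Theorems 3 and 4

### Preliminaries

We now assume A1–A3 and Condition R. Write $P$ for the law of $X$ and $Pg$ for $\int g\,dP$. For a direction $h$, let $\|h\|_\infty$ and $\|h\|_{C^1}$ be the largest supremum norm and $C^1$ norm of its nine components.

The set $\Theta$ is compact in $C^1$, so convergence in $\|\cdot\|$ within $\Theta$ implies convergence in $C^1$. The densities $qf_\theta$ are uniformly bounded and bounded away from zero. In particular, the norms of $L_2(P)$ and $L_2(\mu)$ are equivalent.

### Supporting Propositions

**Proposition 3.** *If $h$ is a difference of two elements of $\Theta$, then $\|h\|_\infty\le C\|h\|^{4/7}$.*

*Proof.* Treat $[-D,0]$ and $[0,w]$ as separate domains for $h_{\beta_2}$ and $h_{\beta_3}$. Every domain $\Delta$ is convex. For $z\in\Delta$ and $0<\delta\le1$, it therefore contains the scaled copy $z+\delta(\Delta-z)$.

On this copy, a component is within $C\delta^2$ of its affine Taylor polynomial at $z$. All norms on affine functions are equivalent. So, if the component enters $\|h\|$ directly, its absolute value at $z$ is at most $C(\delta^{-d/2}\|h\|+\delta^2)$, where $d\le2$ is the dimension.

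The two primitives are within $C\delta^3$ of their quadratic Taylor polynomials. The same reasoning bounds their derivatives at $z$ by $C(\delta^{-3/2}\|h\|+\delta^2)$. Taking $\delta=\min(1,\|h\|^{2/7})$ proves the claim, since $\|h\|$ is bounded. ∎

Call a uniformly bounded family $W_\theta$ of functions on a bounded Euclidean set *tame* if it has directional derivatives $\dot W_\theta g$, linear in $g$, with the following properties. For all $\theta,\tilde\theta\in\Theta$ and $h=\tilde\theta-\theta$,

$$\begin{aligned}
&\|W_{\tilde\theta}-W_\theta\|_\infty\le C\|h\|_\infty, &&\|W_{\tilde\theta}-W_\theta-\dot W_\theta h\|_2\le C\|h\|_\infty\|h\|,\\
&\|\dot W_\theta g\|_2\le C\|g\|, &&\|(\dot W_{\tilde\theta}-\dot W_\theta)g\|_2\le C\|h\|_{C^1}\|g\| .
\end{aligned}\tag{S.3}$$

By Proposition 3, the remainder of a tame family is $O(\|h\|^{11/7})$.

**Proposition 4.** *The families $\log f_\theta$, $f_\theta$ and $m_{t,\theta}$ are tame on each piece of their domains, uniformly in $t$. For $t,t'\in[t_0,t^*]$, uniformly in $\theta$,*

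$$\|m_t-m_{t'}\|_2\le C|t-t'|^{1/2},\qquad\int|(\dot m_t-\dot m_{t'})g|\,d\nu\le C|t-t'|^{1/2}\|g\|. \tag{S.4}$$

*Also, $H$ is Lipschitz on $[t_0,t^*]$.*

*Proof.* Tameness is preserved by multiplying by a fixed bounded function, adding a variable with bounded range, and integrating out a variable. It is also preserved by applying a smooth function to finitely many tame families. This last fact follows from Taylor's formula and the bound

$$\|(W_{\tilde\theta}-W_\theta)^2\|_2\le\|W_{\tilde\theta}-W_\theta\|_\infty\|W_{\tilde\theta}-W_\theta\|_2\le C\|h\|_\infty\|h\|.$$

Each effect that enters $\|\cdot\|$ directly is tame. Hence $\lambda_1$ is tame on its whole domain, $\lambda_2$ is tame on $\Omega$, and $\lambda_3$ is tame on $\Omega_3$.

The only other ingredients of (4) and (6) are the pre-recruitment integrals $\int_{x_0}^r\lambda_j\,dx$ for $j=2,3$. Here either $x_0=a$ with $(a,r)\in\mathcal R$, or $x_0=a_0$ with $a_0\le r\le a_0+D$. Suppressing $j$, the derivative of such an integral in direction $g$ is

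$$\int_{x_0}^r(g_\alpha\beta\kappa+\alpha\beta g_\kappa)\,dx+\int_{x_0}^rK\,g_\beta(x-r)\,dx .$$

Formula (S.2) expresses the last term through the primitive of $g_\beta$, with coefficients $K$ and $\partial_xK$. This gives the two bounds in the second line of (S.3). The supremum bound is immediate. The remainder bound follows from

$$|\tilde\lambda-\lambda-\dot\lambda h|=|h_\alpha(\tilde\beta\tilde\kappa-\beta\kappa)+\alpha h_\beta h_\kappa|\le C\|h\|_\infty(|h_\alpha|+|h_\kappa|).$$

This proves tameness.

Finally, $m_t$ has the form $I(a\le t)W_\theta(a,r)$ on the polygon and $\int I(x\le t)W_\theta(x,r)\,dx$ on the segment. In each case $W_\theta$ is tame and does not depend on $t$. Boundedness and the Cauchy–Schwarz inequality give the remaining claims. ∎

**Proposition 5.** *There is $c>0$ such that $\mathcal I_{\theta_0,q}(h,h)\ge c\|h\|^2$ for all $h\in\mathbb H$.*

*Proof.* By continuity it suffices to consider directions with Lipschitz derivatives. At $\theta_0$, put

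$$\rho_j=h_{\alpha_j}/\alpha_j+h_{\beta_j}/\beta_j+h_{\kappa_j}/\kappa_j .$$

Let $\zeta$ be the derivative of $\log\psi$ in direction $h$, and put $\zeta^\circ=\zeta(T_1,R)\,I(s(R)<T_1\le R)$. Differentiating (6) gives

$$S_{\theta_0}h=\zeta^\circ-E(\zeta^\circ\mid Z)+\sum_{j=1}^3\int\rho_j\,(dN_j-Y_j\lambda_j\,dx).$$

The three martingale integrals are mutually orthogonal. They are also orthogonal to $\zeta^\circ-E(\zeta^\circ\mid Z)$, which is known at the start of follow-up.

Given $Z=(*,r)$, the subject is healthy at entry with probability $1/\{1+\Psi(r)\}$, and then $\zeta^\circ=0$. By the Cauchy–Schwarz inequality, $\operatorname{Var}(\zeta^\circ\mid Z)\ge E\{(\zeta^\circ)^2\mid Z\}/(1+\Psi)$. Using the lower bounds on the densities, we obtain

$$\mathcal I_{\theta_0,q}(h,h)\ge c\Big(\|\zeta\|_2^2+\sum_{j=1}^3\|\rho_j\|_2^2\Big), \tag{S.5}$$

where the norms of the $\rho_j$ are taken over $\Omega$, or over $\Omega_3$ for $j=3$.

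Apply Proposition 1 to $(f,g,k)=(h_{\alpha_j}/\alpha_j,\ h_{\beta_j}/\beta_j,\ h_{\kappa_j}/\kappa_j)$. By (5), this triple lies in the closed subspace

$$\int_0^wg\beta_j=0,\qquad\int k\kappa_j=\int rk\kappa_j=0 .$$

The map is injective on this subspace. Indeed, if $\rho=0$, then $k$ is affine, so $\int k^2\kappa_j=0$ and $k=0$. Then $g$ is constant and hence zero, and so is $f$. This handles $j=1,2$.

For $j=3$, first average $\rho_3$ over $a\in[t_0,a_0]$. Proposition 1(b) then bounds $g$ and $k$ by $C\|\rho_3\|_2$, and the triangle inequality on $\Omega_3$ bounds $f$. In all cases,

$$\|h_{\alpha_j}\|_2+\|h_{\kappa_j}\|_2+\|h_{\beta_j}\|_{L_2[0,w]}\le C\|\rho_j\|_2. \tag{S.6}$$

By (S.6), the part of $\zeta$ due to the $h_{\alpha_j}$ and $h_{\kappa_j}$ has norm at most $C\sum_j\|\rho_j\|_2$. The rest of $\zeta$ has the form (S.1), with $y_1=h_{\beta_1}/\beta_1$, $\bar\beta=\beta_1$ and $b_j=h_{\beta_j}$. Proposition 2 therefore bounds the remaining terms of $\|h\|$ by $C(\|\zeta\|_2+\sum_j\|\rho_j\|_2)$. Combining this with (S.5) and (S.6) proves the claim. ∎

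**Proposition 6.** *We have $\|\hat\theta-\theta_0\|=O_P(n^{-1/3})$ and $\|\hat q-q\|_\infty=O_P\{n^{-1/4}(\log n)^{1/2}\}$.*

*Proof.* We use two published results.

- On a bounded convex set in $\mathbb R^d$, a ball of functions with Lipschitz first derivatives has supremum-norm entropy $O(\varepsilon^{-d/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
- If a class of densities contains the truth and has Hellinger bracketing entropy $O(\varepsilon^{-1})$, then the maximum likelihood estimator has Hellinger error $O_P(n^{-1/3})$ (Wong and Shen, 1995, Theorem 2).

By the first result and (S.3), the class $\{qf_\theta:\theta\in\Theta\}$, with $q$ fixed at its true value, has bracketing entropy $O(\varepsilon^{-1})$. The density $qf_{\hat\theta}$ is its maximum likelihood estimator. Since the densities are bounded, $\|f_{\hat\theta}-f_{\theta_0}\|_2=O_P(n^{-1/3})$.

The function $\theta\mapsto\|f_\theta-f_{\theta_0}\|_2$ is continuous on the compact set $\Theta$. We claim that it vanishes only at $\theta_0$. If it vanishes at $\tilde\theta$, the hazards agree by Theorem 1. By Proposition 1(a), $\log(\tilde\kappa_j/\kappa_j)$ is affine, so (5) gives

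$$\int(\tilde\kappa_j-\kappa_j)\log(\tilde\kappa_j/\kappa_j)\,dr=0 .$$

Hence $\tilde\kappa_j=\kappa_j$. The ratio $\tilde\beta_j/\beta_j$ is then constant on $[0,w]$, and it equals one by (5). Equality of the hazards now gives $\tilde\theta=\theta_0$.

It follows that $\hat\theta$ is consistent. Propositions 3–5 give

$$\|f_\theta-f_{\theta_0}\|_2\ge c\|\theta-\theta_0\|-C\|\theta-\theta_0\|^{11/7},$$

and the first rate follows.

The histogram has bias $O(n^{-1/4})$ by A3. It has $O(n^{1/2})$ cells, each with expected count at least $cn^{1/2}$. Bernstein's inequality and a union bound give the second rate. ∎

### Main Proof of Theorem 3

We condition on the half-sample used to compute $(\hat\theta,\hat q)$.

*Convergence of the estimated influence functions.* By Propositions 4 and 6, $\mathcal I_{\hat\theta,\hat q}$, $L_{t,\hat\theta,\hat q}$ and $S_{\hat\theta}$ converge in probability, in operator norm, to their true values. The convergence is uniform in $t$. By Proposition 5, $\mathcal I_{\hat\theta,\hat q}$ has an inverse of norm at most $C$ with probability tending to one. Consequently

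$$\sup_t\|\hat\phi_t-\phi_t\|_2=o_P(1). \tag{S.7}$$

Moreover, by (S.4), on an event of probability tending to one,

$$\sup_t\|\hat v_t\|\le C,\qquad\|\hat\phi_t-\hat\phi_{t'}\|_2\le C|t-t'|^{1/2}\quad(t,t'\in[t_0,t^*]). \tag{S.8}$$

We work on this event, which depends only on the first half-sample. The increment bound also holds for $\phi_t$.

*Bias before clipping.* Put $h=\theta_0-\hat\theta$. Under $f_{\hat\theta}$, the score $S_{\hat\theta}\hat v_t$ has conditional mean zero given $Z$. Therefore

$$\begin{aligned}
P\hat\phi_t-H(t)&=\int(m_{t,\hat\theta}-m_{t,\theta_0})\,q\,d\nu+\int(S_{\hat\theta}\hat v_t)(f_{\theta_0}-f_{\hat\theta})\,q\,d\mu\\
&=-L_{t,\hat\theta,q}(h)+\mathcal I_{\hat\theta,q}(\hat v_t,h)+O(\|h\|^{11/7}).
\end{aligned}$$

If $q$ is replaced by $\hat q$, the first two terms cancel by (7). This replacement changes them by at most $C\|\hat q-q\|_\infty\|h\|$. Hence

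$$\sup_t|P\hat\phi_t-H(t)|=O_P\{n^{-11/21}+n^{-7/12}(\log n)^{1/2}\}=o_P(n^{-1/2}). \tag{S.9}$$

*Bias due to clipping.* By (S.8), $P\tilde d_{lk}^2\le P\hat d_{lk}^2\le C2^{-l}$. Thus

$$\sqrt n\,P|\tilde d_{lk}-\hat d_{lk}|\le2^{l/2}P\{\hat d_{lk}^2\,I(\hat d_{lk}^2>n2^{-l})\}\le C2^{-l/2}.$$

For fixed $(l,k)$, (S.7) shows that $\hat d_{lk}$ and $\tilde d_{lk}$ converge in $L_2$, in probability, to the corresponding coefficient $d_{lk}$ of $\phi_t$. In particular, the middle expression is $o_P(1)$.

The tents at each level have disjoint interiors, and the bounds $C2^{-l/2}$ are summable. The total clipping bias is therefore $o_P(n^{-1/2})$, uniformly in $t$. Linear interpolation of the Lipschitz function $H$ on the finest grid costs $O(n^{-1})$. Together with (S.9), this gives

$$\sup_t|P\tilde\phi_t-H(t)|=o_P(n^{-1/2}). \tag{S.10}$$

*The random term.* Write $\mathbb Gg=n^{-1/2}\sum_i\{g(X_i)-Pg\}$, with the sum taken over the second half-sample. Clipping gives $P\tilde d_{lk}^4\le Cn4^{-l}$, so

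$$E(\mathbb G\tilde d_{lk})^4\le3(P\tilde d_{lk}^2)^2+16\,n^{-1}P\tilde d_{lk}^4\le C4^{-l}.$$

There are $2^l$ coefficients at level $l$, so $E\max_k|\mathbb G\tilde d_{lk}|\le C2^{-l/4}$. For each $l_0$ it follows that

$$E\sup_t\Big|\sum_{l\ge l_0,\ 2^l\le n}\ \sum_k(\mathbb G\tilde d_{lk})\,\chi_{lk}(t)\Big|\le C2^{-l_0/4}. \tag{S.11}$$

For the finitely many lower coefficients, Chebyshev's inequality gives $\mathbb G(\tilde d_{lk}-d_{lk})=o_P(1)$. In the same way, $\mathbb G(\hat\phi_t-\phi_t)=o_P(1)$ for $t=t^*$ and $t=\infty$.

Let $\phi_t^{(l_0)}$ be the linear interpolant of $\phi_t$ on the grid with $2^{l_0}$ intervals, and put $\phi_\infty^{(l_0)}=\phi_\infty$. Adding the contributions of the two halves gives

$$\sqrt n\{\widehat H(t)-H(t)\}=n^{-1/2}\sum_{i=1}^n\{\phi_t^{(l_0)}(X_i)-P\phi_t^{(l_0)}\}+\Delta_{n,l_0}(t),$$

where, for every $\varepsilon>0$,

$$\lim_{l_0\to\infty}\limsup_{n\to\infty}\Pr\Big(\sup_t|\Delta_{n,l_0}(t)|>\varepsilon\Big)=0 .$$

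For fixed $t$, $\phi_t^{(l_0)}\to\phi_t$ in $L_2$, and $P\phi_t=H(t)$. Hence $\widehat H(t)$ is asymptotically linear with influence function $\phi_t-H(t)$.

For fixed $l_0$, the leading term converges weakly by the multivariate central limit theorem. Its limit is the interpolant of the mean-zero Gaussian process with covariance $\operatorname{Cov}(\phi_t,\phi_{t'})$. By the increment bound, that process has a continuous version, so its interpolants converge uniformly. Thus $\sqrt n(\widehat H-H)$ converges weakly in $C[t_0,t^*]\times\mathbb R$. Since $H(\infty)>0$, the delta method gives the expansion in (a) and the convergence in (b).

*Efficiency.* As noted in the proof of Theorem 2, $q$ and $\theta$ vary independently. Consider the paths $q(1+\varepsilon b)$ and $\theta_0+\varepsilon h$. Here $b(Z)$ is Lipschitz with mean zero, and $h$ is a direction with Lipschitz derivatives. For small $\varepsilon$, these paths satisfy A1–A3. They also satisfy Condition R, by continuity of the matrices in the proof of Proposition 2.

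The paths are differentiable in quadratic mean, with scores $b+S_{\theta_0}h$. The derivative of $H(t)$ along such a path is

$$P(m_tb)+L_{t,\theta_0,q}(h)=P\big[\{\phi_t-H(t)\}(b+S_{\theta_0}h)\big].$$

The equality uses (7) and the orthogonality of $S_{\theta_0}h$ to functions of $Z$.

The scores form a linear space whose closure contains $\{m_t-H(t)\}+S_{\theta_0}v_t=\phi_t-H(t)$. This function is therefore the efficient influence function of $H(t)$. By the chain rule, $U_i(t)$ is that of $G_1(t)$. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

### Main Proof of Theorem 4

Sum over one half-sample and condition on the other. Then

$$E\Big\{n^{-1/2}\sum_i\xi_i\tilde d_{lk}(X_i)\Big\}^4\le3(P\tilde d_{lk}^2)^2+3n^{-1}P\tilde d_{lk}^4\le C4^{-l}.$$

Thus (S.11) also holds for the multiplier sums. By Markov's inequality, the high levels are negligible conditionally on all the data, in probability.

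Given the data, the finitely many remaining coefficients are jointly Gaussian. By (S.7) and the law of large numbers, their covariances converge in probability to the corresponding uncentered second moments under $P$. Also, $\widehat G_1\to G_1$ uniformly, $\widehat H(\infty)\to H(\infty)$, and $EU_1(t)=0$. Hence the conditional law of $n^{-1/2}\sum_i\xi_i\widehat U_i$ converges weakly, in probability, to the limit law in Theorem 3(b).

That limit is not degenerate. Indeed,

$$E\{U_1(t)\mid Z\}=\frac{I(R\in\mathcal C)\{F_t(Z)-G_1(t)\}}{\pi(Z)H(\infty)} .$$

For $t>t_0$, this is nonzero on the event $\{R\in\mathcal C,\ T_1\le\min(t,a_0)\}$, which has positive probability.

The supremum norm of a nondegenerate, continuous, mean-zero Gaussian process on a compact interval has a continuous distribution function that is strictly increasing on $(0,\infty)$ (Gaenssler et al., 2007). Therefore $\hat c$ converges in probability to the $(1-\gamma)$ quantile of the limit law, and the band has the stated coverage.

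Finally, coefficientwise convergence and the bound $\|\tilde d_{lk}\|_2\le C2^{-l/2}$ give $\|\tilde\phi_t-\phi_t\|_2=o_P(1)$. Hence $\hat\sigma^2(t)\to EU_1(t)^2>0$ in probability for $t\in(t_0,t^*]$. The pointwise statement follows from Theorem 3(a) and Slutsky's lemma. ∎
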